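\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\Lap}{\mathcal{L}}

\title{A Short Proof of the Consensus Criterion for Predictor-Based\\
Event-Triggered Linear Multi-agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Liu, Sun, Dou and Chen on
predictor-based event-triggered consensus. The setting is a group of $N$
identical linear agents $(A,B)$ with gain $K$, a fixed directed graph,
delay-free messages and a threshold $c_1e^{-\alpha t}$ with $c_1,\alpha>0$.
Consensus is reached from every initial state if and only if
$A+\lambda_sBK$ is Hurwitz for $s=2,\dots,N$, where
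$0,\lambda_2,\dots,\lambda_N$ are the Laplacian eigenvalues. For every gain,
each bounded time interval contains only finitely many events. Both directions
of the criterion are read off one differential identity. Zeno behavior is
excluded by observing that an event only copies coordinates of a suitable state
vector, and so cannot increase its maximum norm. Finally, an example with
inexactly initialized predictors shows that the inter-event times need not have
a positive lower bound on the whole time axis.
\end{abstract}

\noindent\textbf{Key Words:} Multi-agent systems, Event-triggered control,
Consensus, Predictor, Zeno behavior

\section{Introduction}

The consensus problem under continuous communication is well understood.
Networks of integrators were treated in \cite{OM}. In \cite{FM}, a network of
identical linear agents was reduced, by triangularizing the Laplacian, to one
small system for each Laplacian eigenvalue. The existence of a suitable gain
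was studied in \cite{MZ}. For single-input single-output agents, necessary and
sufficient conditions with no assumption on the graph were given in \cite{GQ}.

Event-triggered protocols replace continuous communication by isolated
messages; see the survey \cite{NGC}. Exponentially decaying thresholds were
used for integrators in \cite{SDJ}, and general linear agents on directed
graphs were treated in \cite{GC,YR}. Liu, Sun, Dou and Chen \cite{LS} added a
predictor of the control input. Their main theorem states that the resulting
protocol achieves consensus exactly when the matrices $A+\lambda_sBK$ are
Hurwitz, and that it has no Zeno behavior. A journal version is \cite{SY}; the
comparisons below refer to \cite{LS}.

The proof in \cite{LS} follows the same plan as that in \cite{GC}. Changes of
basis and Jordan forms give the spectrum of the disagreement dynamics, and in
\cite{LS} also the spectrum of each predictor. The disagreement is then
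estimated, and this estimate is inserted into the error dynamics to bound the
inter-event times.

In this paper the theorem of \cite{LS} is proved without these steps. The key
observation is that, once the true state differences are listed among the state
variables, every update in the protocol copies one coordinate to another. This
excludes Zeno behavior with no stability information about the agents or the
predictors. The criterion itself follows from one identity, combined with the
Cayley--Hamilton theorem for sufficiency and with a pair of eigenvectors for
necessity. The argument applies to every fixed directed graph and every
$\alpha>0$.

Several ingredients are borrowed. The chain of vectors in the sufficiency proof
is Putzer's device for avoiding Jordan forms \cite{Pu}. Necessity rests on the
classical fact that a small input cannot bring back an unstable mode that starts
far away. That nonexpansive resets preserve a growth bound of the flow is a
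familiar principle for hybrid systems; see, for instance, \cite{BC}. The final
comparison between the speed of the error and the threshold is standard
\cite{SDJ,GC}, and its finite-horizon form appears in \cite{CL}, where the speed
is bounded through a Lyapunov analysis.

Section 2 fixes the notation. Section 3 recalls the protocol and proves two
short lemmas. The theorem is proved in Section 4. Section 5 contains the
example, and Section 6 the conclusion.

\section{Notation and graph theory}

The symbol $\|\cdot\|$ stands for the Euclidean norm, and $\|\cdot\|_\infty$ for
the maximum norm and its induced matrix norm. The all-ones vector is $1_N$, and
$T$ as a superscript means transposition without conjugation. A real or complex
square matrix is Hurwitz if all its eigenvalues have negative real parts.

There are $N\ge2$ agents, linked by a fixed directed graph $\mathcal G$ with
weights $a_{ij}\ge0$ and $a_{ii}=0$. Agent $j$ is an in-neighbor of agent $i$ if
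$a_{ij}>0$; in that case $i$ receives the messages of $j$ without delay. The
Laplacian $\Lap=[l_{ij}]$ has entries $l_{ii}=\sum_ja_{ij}$ and
$l_{ij}=-a_{ij}$ for $j\ne i$, so that $\Lap1_N=0$. Its eigenvalues, listed with
algebraic multiplicity, are $\lambda_1=0,\lambda_2,\dots,\lambda_N$. Put
\[
V=\{v\in\mathbb C^N:\ 1_N^Tv=0\}.
\]

\section{Design of the event-triggered consensus protocol}

The protocol is that of \cite{LS}, written here in differential form. The agents
obey
\begin{equation}\label{agent}
\dot x_i=Ax_i+Bu_i,\qquad x_i\in\mathbb R^n,\quad u_i\in\mathbb R^m,
\end{equation}
with constant real matrices $A$ and $B$. The standing assumption of \cite{LS} is
the following.

\begin{Assumption}\label{A1}
$\mathcal G$ has a directed spanning tree, and $(A,B)$ is stabilizable.
\end{Assumption}

Under this assumption $\lambda_2,\dots,\lambda_N$ are the nonzero eigenvalues of
$\Lap$. Neither this fact nor the assumption is used in the proofs below.

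For a gain $K\in\mathbb R^{m\times n}$, the control input is
\begin{equation}\label{protocol}
u_i=K\sum_{j=1}^Na_{ij}(\hat x_i-\hat x_j),
\end{equation}
where $\hat x_i$ is an estimate of $x_i$ defined below. The measurement error
and the triggering function are
\begin{equation}\label{trigger}
e_i=\hat x_i-x_i,\qquad f_i(t)=\|e_i(t)\|-c_1e^{-\alpha t},\qquad c_1,\alpha>0.
\end{equation}
Agent $i$ has an event at $t=0$ and whenever $f_i$ reaches zero.

Let $\theta_i$ be the vector with blocks $\theta_{ip}=x_i-x_p$, $p\neq i$. If
all estimates were exact, it would satisfy $\dot\theta_i=\Omega_i\theta_i$,
where the constant matrix $\Omega_i$ is given by
\begin{equation}\label{Omega}
(\Omega_i\theta_i)_p=A\theta_{ip}+BK\sum_{q\ne i}(l_{pq}-l_{iq})\theta_{iq}.
\end{equation}
Agent $i$ uses this model to run a predictor $\hat\theta_i$ of $\theta_i$. At
each of its events $t^i_k$ it broadcasts $x_i$ and $\hat\theta_i$. Until its
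next event, the broadcast prediction is continued as
$\vartheta_i(t)=e^{\Omega_i(t-t_k^i)}\hat\theta_i(t_k^i)$ and serves to estimate
$u_i$. Thus, between events,
\begin{equation}\label{flow}
\dot{\hat\theta}_i=\Omega_i\hat\theta_i,\qquad
\dot\vartheta_i=\Omega_i\vartheta_i,\qquad
\dot{\hat x}_i=A\hat x_i+BK\sum_{p\ne i}a_{ip}\vartheta_{ip}.
\end{equation}
An event of agent $j$ performs the assignments
\begin{equation}\label{reset}
\hat\theta_{ij}\leftarrow\theta_{ij}\ \text{ for all $i$ with $a_{ij}>0$},\qquad
\vartheta_j\leftarrow\hat\theta_j,\qquad
\hat x_j\leftarrow x_j .
\end{equation}
Signals are right-continuous. At simultaneous events all predictors are
corrected before they are broadcast, although the order plays no role in
Theorem \ref{T1}. The blocks $\hat\theta_{ip}(0)$ with $a_{ip}=0$ are left
unspecified in \cite{LS} and are arbitrary here.

\begin{Remark}
Integrating \eqref{flow} between the assignments \eqref{reset} gives formulas
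(3) and (9)--(11) of \cite{LS}. The estimate $\hat x_j$ is determined by the
last message of agent $j$, and $f_i$ involves only data held by agent $i$. Hence
communication takes place only at events.
\end{Remark}

\begin{Definition}\label{D1}
The protocol \emph{solves the consensus problem} if, for all initial data, the
solution exists on $[0,\infty)$ and $x_i(t)-x_j(t)\to0$ for all $i,j$. It has
\emph{no Zeno behavior} if no solution has infinitely many events in a bounded
time interval (cf.\ \cite[Definition 2.1]{NGC}).
\end{Definition}

\begin{Lemma}\label{L1}
The subspace $V$ is invariant under $\Lap^T$, and the restriction of $\Lap^T$ to
$V$ has the eigenvalues $\lambda_2,\dots,\lambda_N$, with multiplicity.
\end{Lemma}

\begin{proof}
Since $1_N^T\Lap^T=0$, the matrix $\Lap^T$ maps all of $\mathbb C^N$ into $V$.
It therefore induces the zero map on the one-dimensional quotient
$\mathbb C^N/V$, which accounts for $\lambda_1=0$.
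\end{proof}

\begin{Lemma}\label{L2}
For each solution there are constants $M,h\ge0$ such that
$\|\dot e_i(t)\|\le Me^{ht}$ for all $i$, at every time $t$ that is not an event
and is preceded by only finitely many events.
\end{Lemma}

\begin{proof}
Stack all the vectors $x_i,\hat x_i,\theta_i,\hat\theta_i,\vartheta_i$ into one
vector $z$. By \eqref{agent}, \eqref{protocol}, \eqref{flow} and
$\dot\theta_{ip}=\dot x_i-\dot x_p$, there is a constant matrix $H$ with
$\dot z=Hz$ between events. Put $h=\|H\|_\infty$. Each assignment in
\eqref{reset} overwrites coordinates of $z$ by other coordinates of $z$, so it
cannot increase $\|z\|_\infty$. Hence
$\|z(t)\|_\infty\le e^{ht}\|z(0)\|_\infty$, however many events precede $t$. As
$\dot e_i$ is the difference of two blocks of $Hz$, one can take
$M=2\sqrt n\,h\|z(0)\|_\infty$.
\end{proof}

\section{Analysis of the event-triggered consensus protocol}

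\begin{Theorem}\label{T1}
Let the fixed directed graph $\mathcal G$, the real matrices $A,B,K$ and the
constants $c_1,\alpha>0$ be arbitrary. The event-triggered protocol
\eqref{protocol}--\eqref{reset} solves the consensus problem for the agents
\eqref{agent} if and only if the matrices
\[
F_s=A+\lambda_sBK,\qquad s=2,\dots,N,
\]
are all Hurwitz. Whether or not they are, there is no Zeno behavior.
\end{Theorem}

\begin{proof}
The last part of the proof is independent of the first two. It shows that every
solution exists on $[0,\infty)$, which is used from the start.

Form the $n\times N$ matrices $X=[x_1,\dots,x_N]$ and $E=[e_1,\dots,e_N]$. Then
\eqref{agent} and \eqref{protocol} read $\dot X=AX+BK(X+E)\Lap^T$. So for every
$v\in\mathbb C^N$ and every $s$,
\begin{equation}\label{key}
\frac{d}{dt}Xv=F_sXv+BKX(\Lap^T-\lambda_sI)v+BKE\Lap^Tv .
\end{equation}
The triggering rule keeps $\|e_i(t)\|\le c_1e^{-\alpha t}$. The last term of
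\eqref{key} is therefore $O(e^{-\alpha t})$, with a constant that does not
depend on the initial data.

\medskip\noindent
(Sufficiency) Choose $\beta\in(0,\alpha]$ so that every $F_s+\beta I$ is
Hurwitz. Then $\int_0^\infty\|e^{F_sr}\|e^{\beta r}dr<\infty$, and by variation
of constants
\begin{equation}\label{iss}
\dot y=F_sy+O(e^{-\beta t})\quad\text{implies}\quad y=O(e^{-\beta t}).
\end{equation}
Given $i$ and $j$, let $v_1\in V$ be the difference of the $i$th and $j$th unit
vectors, and set
\[
v_s=(\Lap^T-\lambda_sI)v_{s-1},\qquad s=2,\dots,N.
\]
By Lemma \ref{L1} and the Cayley--Hamilton theorem on $V$, we have $v_N=0$. If
$Xv_s=O(e^{-\beta t})$, then \eqref{key} with $v=v_{s-1}$ and \eqref{iss} give
$Xv_{s-1}=O(e^{-\beta t})$. Descending from $Xv_N=0$ yields
$x_i-x_j=Xv_1=O(e^{-\beta t})$.

\medskip\noindent
(Necessity) Suppose that $w^TF_s=\mu w^T$ with $w\ne0$ and
$\operatorname{Re}\mu\ge0$, for some $s\ge2$. By Lemma \ref{L1} there is a
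nonzero $v\in V$ with $\Lap^Tv=\lambda_sv$. By \eqref{key}, the scalar
$y=w^TXv$ satisfies $\dot y=\mu y+g$, where $|g(t)|\le Ce^{-\alpha t}$ and $C$
does not depend on the initial data. Hence, for all $t\ge0$,
\[
|y(t)|\ge|e^{-\mu t}y(t)|
=\Big|y(0)+\int_0^te^{-\mu r}g(r)\,dr\Big|\ge|y(0)|-C/\alpha .
\]
Take a real $X(0)$ whose only nonzero entry lies in a position $(p,q)$ with
$w_pv_q\neq0$ and is so large that $|y(0)|>C/\alpha$. Then
$y=\sum_iv_iw^T(x_i-x_1)$ does not tend to zero. So consensus fails, however the
predictors are initialized.

\medskip\noindent
(No Zeno behavior) After an event all $f_i$ are negative and the flow is linear,
so the solution continues up to a strictly later event, or forever. It remains
to show that the events so constructed cannot accumulate. Let $t<t'\le T$ be
consecutive events of agent $i$. The events of other agents do not change $e_i$.
Thus $e_i$ is continuous on $[t,t')$, and its norm goes from $0$ to
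$c_1e^{-\alpha t'}$. Lemma \ref{L2} gives
\begin{equation}\label{dwell}
c_1e^{-\alpha T}\le Me^{hT}(t'-t).
\end{equation}
Each agent therefore has at most $1+MTe^{(h+\alpha)T}/c_1$ events in $[0,T]$,
and the solution exists for all time.
\end{proof}

\begin{Remark}
Theorem 1 of \cite{LS} is the case in which Assumption \ref{A1} holds and
$\alpha$ is smaller than the stability margin of the matrices $F_s$. In that
case one may take $\beta=\alpha$, which recovers the convergence rate found
there. This range of $\alpha$ is empty unless the $F_s$ are Hurwitz, so the
necessity statement has content only when $\alpha$ is left free, as it is here.
Under Assumption \ref{A1}, a gain that meets the criterion can be computed from
a Riccati equation; see \cite{MZ} and \cite[Steps 1--3]{LS}.
\end{Remark}

\begin{Remark}
The proof also supplies two points that are passed over in \cite{LS}. The
necessity argument there does not account for the forcing by the measurement
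error. The inter-event bound (31) there contains $\|\hat\theta_i\|$, which is
not estimated under repeated corrections. These points are covered by the choice
of $X(0)$ and by Lemma \ref{L2}, respectively.
\end{Remark}

\section{Example}

The bound \eqref{dwell}, like (31) in \cite{LS}, deteriorates with time. The
following example, which is not needed for Theorem \ref{T1}, shows that no
time-independent bound holds for all initial data, even under all the hypotheses
of \cite{LS}.

Take three scalar agents with $A=B=1$ and $K=-1$ on the directed cycle
$a_{12}=a_{23}=a_{31}=1$, and let $\alpha=1/4$ and $c_1=1/256$. Assumption
\ref{A1} holds, and $F_2,F_3=(-1\pm\sqrt{-3})/2$ have stability margin
$1/2>\alpha$. With indices modulo 3, start from $x_i(0)=0$ and from the inexact
guesses $\hat\theta_{i,i+2}(0)=1$.

By cyclic symmetry, all agents have the same estimate $\hat x_i$ and the same
events $0=t_0<t_1<\cdots$. Hence $u_i=0$, $x_i=0$ and
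$\vartheta_i=\hat\theta_i$. Write $\eta=\hat\theta_{i,i+1}$ and
$\zeta=\hat\theta_{i,i+2}$. Between events, \eqref{Omega} and \eqref{flow} give
\[
\dot\eta=\zeta-\eta,\qquad\dot\zeta=-\eta,\qquad\dot e_i=e_i-\eta .
\]
An event resets $\eta$ and $e_i$ to zero and leaves $\zeta$ unchanged.

Put $\zeta_k=\zeta(t_k)$ and suppose that $\zeta_k\ge e^{-t_k/8}$, as is true
for $k=0$. At time $t_k+r$, until the next event,
$\eta=\zeta_k\frac2{\sqrt3}e^{-r/2}\sin\frac{\sqrt3r}2$. For $0\le r\le1/8$ this
lies between $\zeta_kr/2$ and $\zeta_kr$, and integration gives
\[
|e_i|\ge\zeta_kr^2/4,\qquad\zeta\ge\zeta_k(1-r^2/2)\ge\zeta_ke^{-r/8}.
\]
By the first inequality, $|e_i|$ would be at least $c_1e^{-t_k/4}$ at
$r=\frac18e^{-t_k/16}$. So a next event occurs, and
\begin{equation}\label{shrink}
t_{k+1}-t_k\le\tfrac18e^{-t_k/16}.
\end{equation}
The second inequality then gives $\zeta_{k+1}\ge e^{-t_{k+1}/8}$. By induction,
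\eqref{shrink} holds for every $k$. Since $t_k\to\infty$ by Theorem \ref{T1},
the inter-event times tend to zero.

\section{Conclusion}

The consensus criterion of \cite{LS} and the absence of Zeno behavior have been
proved for identical linear agents on any fixed directed graph, with delay-free
messages and any threshold $c_1e^{-\alpha t}$, $c_1,\alpha>0$. The criterion
depends on the protocol only through the control law and the threshold on the
errors. The absence of Zeno behavior depends only on the facts that the flow is
linear and that events copy coordinates. With arbitrary initial predictors, it
cannot be strengthened to a uniform minimum inter-event time.

\end{document}
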